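# The smallest inverse temperature for Gibbs estimators, over all bounded losses and priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the inverse temperature $\beta$ and the sample size $n$ must be for one sample from a Gibbs measure to lie within distance $t$ of a target, when both the prior and the $[0,1]$-valued loss may be chosen freely. For the mean of an arbitrary distribution on $\{-1,1\}^d$ and $t\le c\sqrt d$, we show that $n\gtrsim d/t^2$ and $\beta\gtrsim d^2/t^2$ are necessary and sufficient. As a corollary, for $\varepsilon\le 1/2$, an $\varepsilon$-differentially private sample from any posterior or Gibbs posterior needs order $d^2/(\varepsilon t^2)$ observations to estimate a sub-Gaussian mean. Other private algorithms need a number that is nearly linear in $d$. In the large sample limit, we prove an exact duality formula for every finite model, and a Cramér–Rao inequality for smooth models in which the $L^1$ norm of the Laplacian of the density replaces Fisher information. The inequality gives exact asymptotic constants and optimal losses for Gaussian location, regression with Cauchy errors, and the spiked matrix model.

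## 1 Introduction

Many estimators in learning theory are obtained by drawing a parameter from a Gibbs measure, whose density with respect to a prior is proportional to $\exp(-\beta\widehat R_n)$. Here $\widehat R_n$ is an empirical risk and $\beta$ is the inverse temperature. When the loss takes values in $[0,1]$, one observation changes the log-density by at most $2\beta/n$. A small $\beta$ therefore gives stability and differential privacy (McSherry & Talwar, 2007), while a large $\beta$ is needed for accuracy.

Ramsay et al. (2025) asked how large $\beta$ and $n$ must be for the sample to be close, in distance, to a minimizer of the population risk. For a given loss and prior, they gave sufficient conditions, which amount to $\beta\gtrsim d\log d$ in their examples on $\mathbb R^d$ and the sphere. They also showed that $\beta\gtrsim d$ is necessary for the uniform prior on the sphere. Other upper bounds for a given loss appear in Catoni (2007) and Syring & Martin (2023).

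The loss and the prior, however, are chosen by the statistician. There is a literature on choosing them so that one sample is both private and accurate (Wang et al., 2015; Dimitrakakis et al., 2017; Jewson et al., 2023). This leads to the following question.

> How large must $\beta$ and $n$ be for the *best* choice of loss and prior?

The closest lower bounds we know are of two kinds. Packing arguments (Hardt & Talwar, 2010) apply to all private algorithms, so they cannot detect a cost that is specific to Gibbs measures. Foulds et al. (2016) and Awan et al. (2019) do detect such a cost. For a fixed smooth objective in fixed dimension, they show that the sampling noise is not asymptotically negligible, and Reimherr & Awan (2019) avoid this with a score that is not an empirical risk. These results leave room for a better loss. Indeed, when error is measured by excess risk, one Gibbs sample is optimal for private convex Lipschitz optimization (Bassily et al., 2014), and iterated sampling is nearly optimal for strongly convex losses (Ganesh et al., 2023).

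We show that, when error is measured by distance, every loss and prior can lose a factor of the dimension. We derive this from general results, stated in Section 2, and apply them as follows.

| Problem | Order of the smallest $\beta$ | Range |
|---|---|---|
| Mean on $\{-1,1\}^d$ | $d^2/t^2$ | every $n\gtrsim d/t^2$, $t\le c\sqrt d$ |
| Mean of $\mathcal N(\theta,I)$, $\lVert\theta\rVert\le\sqrt d$ | $d^{3/2}/t^2$ | $n\ge25\beta^2$, $t\le c$ |
| Cauchy regression, $\lVert\theta\rVert\le1$ | $d/t^2$ | $n\ge25\beta^2$, $t\le c$ |
| Spiked matrix with signal $\lambda$ | $d/((\lambda+\lambda^2/\sqrt d)t^2)$ | $n=\infty$, mean squared error $t^2\to0$ |

The first row holds even when $\beta$ is comparable to $n$ or larger. In that regime the Gibbs measure may overfit, and it cannot be compared with its population version. We handle this by reweighting the law of the data by the partition function and drawing three replicas.

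Several of our tools are borrowed. The exchange of replicas is the Nishimori identity (Nishimori, 2001). The integration by parts is that of the van Trees inequality (Gill & Levit, 1995), and is related to fingerprinting arguments (Bun et al., 2017) and to the Fisher information bounds of Barnes et al. (2020). Our duality is analogous to one for communication protocols that may abort (Gavinsky & Lovett, 2014). The formula in Theorem 2.2 combines cyclic monotonicity (Rochet, 1987) with a weak transport cost (Gozlan et al., 2017).

## 2 A duality and an information inequality

Let $\mathcal P$ be a set of distributions on $\mathcal X$. Each $\mu\in\mathcal P$ has a target $\theta(\mu)$ in a metric space $(\Theta,D)$, for example the minimizer of a population risk. We observe $X=(X_1,\dots,X_n)\sim\mu^{\otimes n}$. All spaces are standard Borel and all maps are measurable. The symbols $c,C,\lesssim,\asymp$ refer to positive universal constants unless stated otherwise.

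A *Gibbs estimator* consists of a space $\Omega$, a prior $\Pi$ on $\Omega$, a loss $\ell:\Omega\times\mathcal X\to[0,1]$ and a map $T:\Omega\to\Theta$. It outputs $T(\omega)$, where $\omega$ is drawn from
$$\nu_X(d\omega)\propto\exp\Big(-\frac\beta n\sum_{i=1}^n\ell(\omega,X_i)\Big)\Pi(d\omega).\tag{2.1}$$
It is *$t$-accurate on $\mathcal P$* if $\Pr(D(T,\theta(\mu))\le t)\ge9/10$ for every $\mu\in\mathcal P$.

The four ingredients are deterministic and may depend on $n,\beta,t$ and $\mathcal P$. We assume no smoothness or convexity of the loss, and $\Omega$ may be much larger than $\Theta$. For instance, any function of $k$ independent samples from (2.1) is a Gibbs estimator at inverse temperature $k\beta$. Procedures that choose a new loss after seeing an earlier sample are not covered.

Write $R_\mu(\omega)=\int\ell(\omega,x)\,\mu(dx)$ and $\nu_\mu\propto e^{-\beta R_\mu}\Pi$. We call $\nu_\mu$ the *large sample limit*, because Lemma 6.1 gives
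$$\mathbb E\,\mathrm{TV}(\nu_X,\nu_\mu)\le\beta/(4\sqrt n).\tag{2.2}$$

Our first result is an exact formula for the best success probability in this limit. For a probability measure $\Lambda$ on $\mathcal P$ and $g:\mathcal X\to[0,1]$, define the tilt
$$\Lambda_g(d\mu)\propto\exp\Big(-\beta\int g\,d\mu\Big)\Lambda(d\mu).$$

**Theorem 2.1.** *If $\mathcal P$ is finite, then for all $\beta,t\ge0$,*
$$\sup_{(\Omega,\Pi,\ell,T)}\ \min_{\mu\in\mathcal P}\ \nu_\mu\{D(T,\theta(\mu))\le t\}=\inf_\Lambda\ \sup_{a\in\Theta,\ g}\ \Lambda_g\{\mu:D(a,\theta(\mu))\le t\}.$$
*The identity also holds if the pairs $(T(\omega),\ell(\omega,\cdot))$ and $(a,g)$ are restricted to the same nonempty set.*

Thus $\beta$ suffices exactly when every prior on the model can be localized by a bounded linear tilt of size $\beta$. The restricted version covers the case in which the loss is given and only the prior is optimized.

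For exact identification, there is an explicit formula up to a constant factor. Let $\mu_1,\dots,\mu_N$ be distinct, with $N\ge2$. Let $\beta^*$ be the infimum of those $\beta$ for which some Gibbs estimator has $\nu_{\mu_i}(T=i)\ge9/10$ for all $i$. Define
$$\mathcal B=\sup_{(I,J)}\frac{1+H(J\mid I)}{\mathbb E\,\mathrm{TV}\big(\mu_I,\mathbb E[\mu_J\mid I]\big)},$$
where $H$ is Shannon entropy in nats. The supremum is over pairs of random indices that have the same marginal law and satisfy $I\ne J$ almost surely.

**Theorem 2.2.** *We have $\frac9{10}\mathcal B\le\beta^*\le3\mathcal B$.*

Bounding the denominator by one recovers the packing bound $\beta^*\gtrsim\log N$. The important feature is that the average over $J$ is *inside* the distance. A problem is expensive for Gibbs estimators when each distribution is close to a mixture of its competitors, even if it is far from each of them.

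We next give a necessary condition that holds at every sample size. Let $\{P_h\}$ be a family of distributions, and let $\Lambda$ be a prior on $h$. Put $\tau=\beta/n$, and for $g:\mathcal X\to[0,1]$ set
$$z_g(h)=\int e^{-\tau g}dP_h,\qquad dQ_{h,g}=\frac{e^{-\tau g}}{z_g(h)}dP_h,\qquad\Lambda_{g,n}(dh)\propto z_g(h)^n\Lambda(dh).$$

**Condition 1.** For all $h$ and $g$, we have $Q_{h,g}\in\mathcal P$.

**Theorem 2.3.** *Suppose that Condition 1 holds, and that a Gibbs estimator with parameters $(n,\beta)$ satisfies $\Pr(D(T,\theta(\mu))>t)\le\gamma$ for all $\mu\in\mathcal P$. Then for every $\Lambda$ there are $a\in\Theta$ and $g:\mathcal X\to[0,1]$ such that*
$$\Lambda_{g,n}\{h:D(a,\theta(Q_{h,g}))\le3t\}\ge1-3\gamma.$$

Finally, consider a parametric model $\{\mu_\theta:\theta\in\mathbb R^d\}$. Write $R_\theta$ and $\nu_\theta$ for $R_{\mu_\theta}$ and $\nu_{\mu_\theta}$.

**Condition 2.** The model has densities $p_\theta$, and $\theta\mapsto p_\theta$ is twice continuously differentiable as a map into $L^1$, with bounded first and second derivatives.

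With all derivatives taken in $\theta$, define
$$\kappa=\tfrac12\sup_\theta\lVert\Delta p_\theta\rVert_{L^1},\qquad\iota=\tfrac12\sup_{\theta,\ \lVert u\rVert=1}\lVert\partial_up_\theta\rVert_{L^1},\qquad\ell^*(\omega,x)=\mathbb 1\{\Delta p_\omega(x)>0\}.$$

**Condition 3.** We have $\frac12\lVert\Delta p_\theta\rVert_{L^1}=\kappa>0$ for all $\theta$. The risk $R_\theta(\omega)$ of $\ell^*$ depends only on $\lVert\omega-\theta\rVert$, and is uniquely minimized at $\omega=\theta$.

Let $M(\beta,\rho)$ be the infimum, over all Gibbs estimators, of $\sup_{\lVert\theta\rVert\le\rho}\int\lVert T-\theta\rVert^2d\nu_\theta$.

**Theorem 2.4.** *Suppose that Condition 2 holds, and let $\mathcal J=10d^2/\rho^2+\beta(\kappa+4\iota d/\rho)$. Then $M(\beta,\rho)\ge d^2/\mathcal J$, and every Gibbs estimator satisfies*
$$\inf_{\lVert\theta\rVert\le\rho}\nu_\theta\{\lVert T-\theta\rVert\le t\}\le3t\sqrt{\mathcal J}/d.\tag{2.3}$$
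*If Condition 3 also holds, then*
$$\frac{d^2}{\kappa+4\iota d/\rho}\le\liminf_{\beta\to\infty}\beta M(\beta,\rho)\le\limsup_{\beta\to\infty}\beta M(\beta,\rho)\le\frac{d^2}\kappa,\tag{2.4}$$
*and the upper bound is achieved by $\ell^*$ with a uniform prior.*

The two sides of (2.4) meet as $\rho\to\infty$. We call $d^2/\kappa$ the *optimal constant* of the model.

## 3 Mean estimation and differential privacy

Let $\mathcal X=\{-1,1\}^d$, let $\theta(\mu)$ be the mean of $\mu$, and let $D$ be Euclidean distance. Let $\mathcal P_\eta$ be the set of distributions whose density with respect to some product distribution lies in $[e^{-\eta},e^\eta]$. Let $\mathcal P_\infty$ be the set of all distributions on $\mathcal X$. When $\{P_h\}$ consists of product distributions, Condition 1 holds for $\mathcal P_\eta$ as soon as $\eta\ge\beta/n$.

**Theorem 3.1.** *There is a universal $c>0$ such that the following hold for all $d,n\ge1$, $\beta>0$ and $0<t\le c\sqrt d$.*

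1. *If $n\ge40d/t^2$ and $\beta\ge80d^2/t^2$, then the loss $\lVert\omega-x\rVert^2/(4d)$, with the uniform prior on $[-1,1]^d$, is $t$-accurate on $\mathcal P_\infty$.*
2. *If any Gibbs estimator is $t$-accurate on $\mathcal P_\infty$, or only on $\mathcal P_{\beta/n}$, then*
$$n\gtrsim d/t^2\qquad\text{and}\qquad\beta\gtrsim d^2/t^2.$$

This determines the whole feasible region of $(n,\beta)$ up to constants. At constant accuracy, the set of possible means has metric entropy $O(d\log d)$. Nevertheless $\beta$ must be of order $d^2$, however much data is available.

Recall that a mechanism is $\varepsilon$-differentially private if changing one observation changes the probability of any event by a factor of at most $e^\varepsilon$. An *additive mechanism* draws $\omega$ from a measure proportional to $\exp(-\sum_iu(\omega,X_i))\Pi_0(d\omega)$, and reports a function of $\omega$. Here $u$ is any real-valued function, and $\Pi_0$ is any measure for which normalization is possible. This includes posteriors with positive likelihoods, tempered posteriors, and the exponential mechanism applied to any regularized empirical risk.

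**Corollary 3.2.** *Let $0<\varepsilon\le1/2$ and $0<t\le c\sqrt d$. Among additive mechanisms whose draw $\omega$ is $\varepsilon$-differentially private, the smallest sample size at which one is $t$-accurate on $\mathcal P_1$ is*
$$n\asymp\frac{d^2}{\varepsilon t^2}.$$

Every distribution in $\mathcal P_1$ is sub-Gaussian with a universal constant, so the lower bound applies to sub-Gaussian mean estimation. For comparison, Kamath et al. (2020, Theorem 1.4) consider distributions with mean of norm at most $\rho$ and bounded $k$th moments in every direction, where $k\ge2$. They give an $\varepsilon$-differentially private algorithm that uses
$$O\Big(\frac d{t^2}+\frac d{\varepsilon t^{k/(k-1)}}+\frac{d\log\rho\,\log d}\varepsilon\Big)$$
observations. On $\mathcal P_1$, with $t$ and $\varepsilon$ constant, this is $O(d\log^2d)$, while every additive mechanism needs order $d^2$. A nearly linear sample size is even achievable in polynomial time (Hopkins et al., 2022).

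*Remark 3.3.* The corollary concerns pure privacy. The Gaussian mechanism is additive, and it avoids the extra factor of $d$ under approximate privacy.

For exactly Gaussian data with known covariance, a better loss does help. Let $\mu_\theta=\mathcal N(\theta,I_d)$. Condition 2 holds, and $\Delta p_\theta(x)=(\lVert x-\theta\rVert^2-d)p_\theta(x)$. Hence $\iota\le1/2$ and
$$\kappa=\mathbb E(\chi_d^2-d)_+\le\sqrt{d/2},\qquad\kappa\sim\sqrt{d/\pi}\ \text{ as }d\to\infty.$$

**Theorem 3.4.** *Let $0<t\le c$ and $n\ge25\beta^2$. A Gibbs estimator that is $t$-accurate on $\{\mathcal N(\theta,I_d):\lVert\theta\rVert\le\sqrt d\}$ exists if $\beta\ge Cd^{3/2}/t^2$, and only if $\beta\ge cd^{3/2}/t^2$. The optimal constant is $d^2/\mathbb E(\chi_d^2-d)_+$, and it is achieved by the loss $\mathbb 1\{\lVert x-\omega\rVert^2>d\}$.*

*Remark 3.5.* Theorem 3.1 has no restriction on $n$ because its model contains bounded reweightings of product distributions. For exactly specified models, as in Theorems 3.4 and 4.1, we prove the lower bounds only for $n\ge25\beta^2$.

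## 4 Robust regression

We next consider the regression problem of Ramsay et al. (2025), with standard Gaussian covariates. An observation is $(V,Y)$, where $Y=\langle V,\theta\rangle+\xi$, $V\sim\mathcal N(0,I_d)$, and $\xi$ is an independent standard Cauchy variable.

Let $f$ and $\phi$ be the densities of $\xi$ and $V$. Condition 2 holds, and
$$\Delta p_\theta(v,y)=\lVert v\rVert^2\phi(v)f''(y-\langle v,\theta\rangle).$$
The function $f''$ is positive exactly outside $[-1/\sqrt3,1/\sqrt3]$. It follows that
$$\kappa=2d\,|f'(1/\sqrt3)|=\frac{3\sqrt3}{4\pi}d,\qquad\iota\le\tfrac12\lVert f'\rVert_{L^1}=\frac1\pi.$$

**Theorem 4.1.** *Let $0<t\le c$ and $n\ge25\beta^2$. A Gibbs estimator that is $t$-accurate for all $\lVert\theta\rVert\le1$ exists if $\beta\ge Cd/t^2$, and only if $\beta\ge cd/t^2$. Tukey's loss, scaled to $[0,1]$, achieves the upper bound with $C$ depending on its tuning constant. The optimal constant is $4\pi d/(3\sqrt3)$, and it is achieved by the loss*
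$$\mathbb 1\{|y-\langle v,\omega\rangle|>1/\sqrt3\}.$$

So no loss improves on Tukey's, which Ramsay et al. use, by more than a constant factor. The asymptotically optimal loss is that of mode regression (Lee, 1989), with the window ending at the inflection points of the error density.

## 5 Spiked matrix models

Let $d\ge2$ and $\lambda>0$. An observation is $A=\lambda\theta\theta^\top+W$, where $\theta\in\mathbb S^{d-1}$ and $W$ is symmetric, with independent entries $W_{jk}\sim\mathcal N(0,1+\mathbb 1\{j=k\})$ for $j\le k$. The sign of $\theta$ is not identifiable, so we measure the squared error of a unit vector $T$ by $1-\langle T,\theta\rangle^2$. Let $M(\beta)$ be the infimum, over Gibbs estimators, of $\sup_\theta\int(1-\langle T,\theta\rangle^2)\,d\nu_\theta$.

As a function of $\theta$, the density is proportional to $\exp(\lambda\theta^\top A\theta/2)$. Its spherical Laplacian is therefore $S(\theta,A)p_\theta(A)$, where
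$$S(\theta,A)=\lambda^2\lVert(I-\theta\theta^\top)A\theta\rVert^2+\lambda(\operatorname{tr}A-d\,\theta^\top A\theta).$$
With $G$ a standard normal variable independent of $\chi^2_{d-1}$, let
$$\kappa=\mathbb E\Big(\lambda^2\big(\chi^2_{d-1}-(d-1)\big)+\lambda\sqrt{2d(d-1)}\,G\Big)_+\asymp\lambda^2\sqrt d+\lambda d.$$

**Theorem 5.1.** *For fixed $d$ and $\lambda$, we have $\lim_{\beta\to\infty}\beta M(\beta)=(d-1)^2/\kappa$. The limit is achieved by the loss $\mathbb 1\{S(\omega,A)>0\}$ with the uniform prior.*

The two terms of $\kappa$ balance at $\lambda\asymp\sqrt d$, which is the scale of the spectral transition of Baik et al. (2005). Below this scale, the fluctuations of $S$ come mainly from the usual quadratic form $\theta^\top A\theta$. Above it, they come mainly from the eigenvector residual $\lVert(I-\theta\theta^\top)A\theta\rVert^2$.

## 6 Technical details

*Proof of Theorem 2.1.* Fix $p\in[0,1]$. For each allowed pair $(a,g)$, define $v_{a,g}\in\mathbb R^{\mathcal P}$ by
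$$v_{a,g}(\mu)=e^{-\beta\int g\,d\mu}\big(\mathbb 1\{D(a,\theta(\mu))\le t\}-p\big).$$
An estimator succeeds with probability at least $p$ for every $\mu$ exactly when $\int v_{T(\omega),\ell(\omega,\cdot)}\Pi(d\omega)$ has nonnegative coordinates. In that case, for each $\Lambda$, some pair has $\langle\Lambda,v_{a,g}\rangle\ge0$. This says that $\Lambda_g\{D(a,\theta(\mu))\le t\}\ge p$, so the left side of the identity is at most the right side.

Conversely, let $p$ be smaller than the right side. Suppose that the convex hull of the vectors $v_{a,g}$ misses the open positive orthant. A separating hyperplane then gives a probability vector $\Lambda$ with $\langle\Lambda,v_{a,g}\rangle\le0$ for all pairs, which contradicts the choice of $p$. Hence some finite convex combination has positive coordinates. Take $\Omega$ to be the set of pairs in this combination, and $\Pi$ to be their weights. $\square$

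*Proof of Theorem 2.2.* Take a successful estimator. Write $\nu_i=\nu_{\mu_i}$, let $Z_i$ be its normalizing constant, and let $g_i=\int\ell(\omega,\cdot)\,\nu_i(d\omega)$. Then
$$\mathrm{KL}(\nu_i\Vert\nu_j)=\beta\int g_i\,d(\mu_j-\mu_i)+\log Z_j-\log Z_i.$$
Average over an admissible pair $(I,J)$. The normalizing constants cancel because the marginals agree. Conditioning on $I$ gives
$$\mathbb E\,\mathrm{KL}(\nu_I\Vert\nu_J)\le\beta\,\mathbb E\,\mathrm{TV}(\mu_I,\mathbb E[\mu_J\mid I]).\tag{6.1}$$
Put $q_{ij}=\nu_j(T=i)$. Data processing gives $\mathrm{KL}(\nu_i\Vert\nu_j)\ge\frac9{10}\log(1/q_{ij})-\log2$. Since $\sum_{i\ne j}10q_{ij}\le1$, we have $\mathbb E\log(1/q_{IJ})\ge H(I\mid J)+\log10$. Equal marginals also give $H(I\mid J)=H(J\mid I)$. Thus the left side of (6.1) is at least $\frac9{10}(1+H(J\mid I))$, which proves the lower bound.

For the upper bound, let $\beta=3\mathcal B$. Take $\Omega=\{1,\dots,N\}$ and $T(i)=i$, with prior weights proportional to $e^{-b_i}$ and losses $g_i$. Put $u_{ij}=b_i+\beta\int g_i\,d\mu_j$. By the variational formula for a log-sum, the largest log-odds of error is
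$$\max_j\log\sum_{i\ne j}e^{u_{jj}-u_{ij}}=\max_{(I,J):\,I\ne J}\big\{H(I\mid J)+\mathbb E[u_{JJ}-u_{IJ}]\big\}.$$
The expression in braces is continuous and concave in the law of $(I,J)$. It is affine in the matrix $u$, which ranges over a convex set. By the minimax theorem, we may minimize over $u$ first.

If the marginals of $I$ and $J$ differ, the infimum over $b$ is $-\infty$. Otherwise $\mathbb Eu_{JJ}=\mathbb Eu_{II}$, and the infimum over the losses is
$$H(I\mid J)-\beta\,\mathbb E\,\mathrm{TV}(\mu_I,\mathbb E[\mu_J\mid I])\le-3.$$
Since $e^{-3}<1/9$, some choice has error probability at most $1/10$ under every $\mu_j$. $\square$

*Proof of Theorem 2.3.* Let $(h,\omega_1,X)$ have joint law proportional to
$$\Lambda(dh)\,\Pi(d\omega_1)\prod_{i=1}^ne^{-\tau\ell(\omega_1,x_i)}P_h(dx_i).$$
Given these variables, draw $\omega_2$ and $\omega_3$ independently from $\nu_X$. Write $g_j=\ell(\omega_j,\cdot)$, $T_j=T(\omega_j)$ and $\theta_j=\theta(Q_{h,g_j})$. The joint law has three properties.

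- (a) Given $(h,X)$, the variables $\omega_1,\omega_2,\omega_3$ are independent with law $\nu_X$.
- (b) Given $(h,\omega_1)$, the data have law $Q_{h,g_1}^{\otimes n}$.
- (c) Given $\omega_1$, the index $h$ has law $\Lambda_{g_1,n}$.

By (b), given $(h,\omega_1)$, the variable $T_2$ is the output of the estimator on an i.i.d. sample from $Q_{h,g_1}\in\mathcal P$. Hence $\Pr(D(T_2,\theta_1)>t)\le\gamma$. By (a), the same bound holds for $D(T_i,\theta_j)$ whenever $i\ne j$. Therefore, with probability at least $1-3\gamma$,
$$D(T_1,\theta_1)\le D(T_1,\theta_2)+D(\theta_2,T_3)+D(T_3,\theta_1)\le3t.$$
Choose a value of $\omega_1$ given which this event has probability at least $1-3\gamma$. Apply (c) with $a=T_1$ and $g=g_1$. $\square$

The next two lemmas are standard, and we include their short proofs.

**Lemma 6.1.** *Inequality (2.2) holds for every Gibbs estimator and every $\mu$.*

*Proof.* Let $U(\omega)=\beta\big(n^{-1}\sum_i\ell(\omega,X_i)-R_\mu(\omega)\big)$. Then
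$$\mathrm{KL}(\nu_\mu\Vert\nu_X)=\int U\,d\nu_\mu+\log\int e^{-U}d\nu_\mu.$$
By Jensen's inequality and Hoeffding's lemma, its expectation is at most $\beta^2/(8n)$. Apply Pinsker's inequality. $\square$

For $r>0$, let $\psi_r(y)=y/\sqrt{r^2+\lVert y\rVert^2}$. This field has norm at most one. Its Jacobian is symmetric and satisfies
$$\nabla\psi_r(y)\succeq\frac{r^2}{(r^2+\lVert y\rVert^2)^{3/2}}I\succeq\frac{\mathbb 1\{\lVert y\rVert\le r\}}{3r}I.\tag{6.2}$$

**Lemma 6.2.** *Let $(\theta,Y)$ have a joint density $q$ that is continuously differentiable and compactly supported in $\theta\in\mathbb R^d$. If $\mathbb E\lVert\nabla_\theta\log q\rVert^2\le\mathcal J$, then every function $a(Y)$ satisfies*
$$\mathbb E\lVert\theta-a(Y)\rVert^2\ge d^2/\mathcal J,\qquad\Pr(\lVert\theta-a(Y)\rVert\le t)\le3t\sqrt{\mathcal J}/d.$$

*Proof.* Integration by parts and the Cauchy–Schwarz inequality give $\mathbb E\operatorname{div}_\theta F\le(\mathcal J\,\mathbb E\lVert F\rVert^2)^{1/2}$. Take $F=\theta-a(Y)$ for the first claim. For the second, take $F=\psi_t(\theta-a(Y))$ and use (6.2). $\square$

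We use the lemma with the prior density $\Lambda_b(\theta)\propto\prod_j(1-\theta_j^2/b^2)_+^2$. A direct calculation gives $\mathbb E\lVert\nabla\log\Lambda_b\rVert^2=10d/b^2$.

*Proof of Theorem 2.4.* Derivatives of $p_\theta$ integrate to zero, and $0\le\ell\le1$. Hence $\lVert\nabla R_\theta(\omega)\rVert\le\iota$ and $\Delta R_\theta(\omega)\le\kappa$ for every $\omega$.

Let $Z(\theta)=\int e^{-\beta R_\theta}d\Pi$, and let $s(\theta,\omega)=-\beta\nabla R_\theta(\omega)-\nabla\log Z(\theta)$ be the score of $\nu_\theta$. Differentiating under the integral shows that $s$ has mean zero under $\nu_\theta$, that $\lVert\nabla\log Z\rVert\le\beta\iota$, and that
$$\int\lVert s\rVert^2d\nu_\theta=\Delta\log Z(\theta)+\beta\int\Delta R_\theta\,d\nu_\theta\le\Delta\log Z(\theta)+\beta\kappa.\tag{6.3}$$

Draw $\theta\sim\Lambda_b$ with $b=\rho/\sqrt d$, so that $\lVert\theta\rVert\le\rho$. Then draw $\omega\sim\nu_\theta$. Integration by parts gives
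$$\mathbb E\Delta\log Z=-\mathbb E\langle\nabla\log Z,\nabla\log\Lambda_b\rangle\le4\beta\iota d/\rho.$$
The joint score is $\nabla\log\Lambda_b+s$. Its two terms are orthogonal, so its second moment is at most $\mathcal J$. Lemma 6.2 proves both lower bounds.

Now assume Condition 3. Use $\ell^*$, the map $T(\omega)=\omega$, and the uniform prior on the ball of radius $\rho+1$. At $\theta=\omega$, we have $\Delta R_\theta(\omega)=\int(\Delta p_\theta)_+=\kappa$. The risk is a radial function of $\omega-\theta$, so its Hessian at its unique minimum is $(\kappa/d)I$. Laplace's method gives $\beta\int\lVert\omega-\theta\rVert^2d\nu_\theta\to d^2/\kappa$. The convergence is uniform over $\lVert\theta\rVert\le\rho$, because the support of the prior lies between the balls of radii $1$ and $2\rho+1$ about $\theta$. $\square$

## A Auxiliary lemmas and proofs for the examples

**Lemma A.1.** *Let $\lVert\theta\rVert\le\rho$, and let $\Pi$ be uniform on the ball of radius $\rho+1$. Suppose that, for positive constants $a_1\le a_2$ and $b$,*
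$$a_1\min(\lVert\omega-\theta\rVert^2,b^2)\le R_\theta(\omega)-R_\theta(\theta)\le a_2\lVert\omega-\theta\rVert^2.$$
*There is a constant $C'$, depending only on $a_2/a_1$, such that $\nu_\theta\{\lVert\omega-\theta\rVert>t\}\le1/20$ whenever $t\le\min(1,b)$ and*
$$\beta\ge C'\Big(\frac d{a_1t^2}+\frac d{a_1b^2}\log\frac{2\rho+2}t\Big).$$

*Proof.* Let $r=\sqrt{d/(\beta a_2)}\le1$, and let $B_r$ be a ball of radius $r$. The integral of $e^{-\beta(R_\theta(\omega)-R_\theta(\theta))}$ over the support of $\Pi$ is at least $e^{-d}\operatorname{vol}(B_r)$, and $\operatorname{vol}(B_r)\ge(2r/\sqrt d)^d$. Also,
$$\int_{\lVert y\rVert>t}e^{-\beta a_1\lVert y\rVert^2}dy\le e^{-\beta a_1t^2/2}\Big(\frac{2\pi}{\beta a_1}\Big)^{d/2}.$$
Splitting at distance $b$ therefore gives
$$\nu_\theta\{\lVert\omega-\theta\rVert>t\}\le e^d\Big(\frac{\pi a_2}{2a_1}\Big)^{d/2}e^{-\beta a_1t^2/2}+e^d\Big(\frac{\rho+1}r\Big)^de^{-\beta a_1b^2}.$$
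For large $C'$, we have $(t/r)^d\le e^{\beta a_1t^2/2}\le e^{\beta a_1b^2/2}$, and each term is at most $1/40$. $\square$

**Lemma A.2.** *Let $w(y)=\Pr(\chi^2_d(y)>d)$, where $y$ is the noncentrality parameter. Then $w$ is strictly increasing, and*
$$\min(y,\sqrt d)/\sqrt d\lesssim w(y)-w(0)\lesssim y/\sqrt d.$$

*Proof.* Let $f_k$ be the $\chi^2_k$ density, and let $N\sim\mathrm{Poisson}(y/2)$. The variable $\chi_d^2(y)$ has the law of $\chi^2_{d+2N}$, and $\Pr(\chi^2_{k+2}>d)-\Pr(\chi^2_k>d)=2f_{k+2}(d)$. Hence
$$w'(y)=\mathbb Ef_{d+2+2N}(d)=f_{d+2}(d)\ \mathbb E\prod_{j=1}^N\frac d{d+2j}.$$
By Stirling's formula, $f_{d+2}(d)\asymp d^{-1/2}$. The product is at most one, and it is at least $e^{-2}$ when $N\le\sqrt d$. For $y\le\sqrt d$, that event has probability at least $1/2$. $\square$

*Proof of Theorem 3.1.* For the first claim, $\nu_X$ is $\mathcal N(\bar X,(2d/\beta)I)$ conditioned on $[-1,1]^d$. Along each ray from $\bar X$, the conditioning only truncates the distance from above. Thus $\mathbb E\lVert\omega-\bar X\rVert^2\le2d^2/\beta$, and
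$$\mathbb E\lVert\omega-\theta(\mu)\rVert^2\le4d^2/\beta+2d/n\le t^2/10.$$
Markov's inequality proves the claim.

For the second claim, first draw the mean of a product distribution from $\Lambda_{1/2}$. The joint score of this mean and $(X,\omega)$ has second moment at most $40d+4nd/3$. Lemma 6.2 gives
$$\tfrac9{10}\le\frac{3t}d\sqrt{40d+4nd/3}.$$
Hence $n\gtrsim d/t^2$ when $t\le c\sqrt d$. If $\tau=\beta/n>d/16$, this already gives $\beta\gtrsim d^2/t^2$. Assume from now on that $\tau\le d/16$.

*Step 1: the tilted prior.* For $h\in\mathbb R^d$, let
$$P_h(x)=\prod_j\frac{e^{h_jx_j}}{2\cosh h_j},\qquad\Lambda(dh)\propto\prod_j(\cosh h_j)^{-K}dh,\qquad K=\frac{32(\beta+4d)}d.$$
Take the pair $(a,g)$ given by Theorem 2.3. Let $q$ be the density of $\Lambda_{g,n}$, and write $\mathbb E_q$ and $\Pr_q$ for expectation and probability under $q$. Let $p(h)=(\tanh h_j)_j$ and $m(h)$ be the means of $P_h$ and $Q_{h,g}$. Then
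$$\Pr\nolimits_q(\lVert m-a\rVert\le3t)\ge0.7.\tag{A.1}$$

The distributions $Q_{h,g}$ form an exponential family in $h$. So the Jacobian $\nabla m$ is the covariance matrix of $Q_{h,g}$, and its trace is $d-\lVert m\rVert^2$. Similarly, $\operatorname{div}p=d-\lVert p\rVert^2$. It follows that
$$\nabla\log q=n(m-p)-Kp,\qquad-\Delta\log q=n(\lVert m\rVert^2-\lVert p\rVert^2)+K(d-\lVert p\rVert^2).$$
The density $q$ decays exponentially, and the fields used below are bounded with bounded derivatives. Integration by parts therefore produces no boundary terms.

*Step 2: its Fisher information.* The entropy inequality and Hoeffding's lemma give
$$\langle u,m-p\rangle\le\mathrm{KL}(Q_{h,g}\Vert P_h)+\lVert u\rVert^2/2\le\tau+\lVert u\rVert^2/2$$
for all $u\in\mathbb R^d$. Taking $u=m-p$ yields
$$\lVert m-p\rVert^2\le2\tau.\tag{A.2}$$
Next, $\mathbb E_q\langle p,\nabla\log q\rangle=-\mathbb E_q\operatorname{div}p\le0$, so that $n\,\mathbb E_q\langle p,m-p\rangle\le K\,\mathbb E_q\lVert p\rVert^2$. Consequently,
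$$\begin{aligned}\mathbb E_q\lVert\nabla\log q\rVert^2&=-\mathbb E_q\Delta\log q\\&=\mathbb E_q\big[n\lVert m-p\rVert^2+2n\langle p,m-p\rangle+K(d-\lVert p\rVert^2)\big]\\&\le2\beta+2Kd=66\beta+256d.\end{aligned}\tag{A.3}$$

*Step 3: the mean stays away from the corners.* Since $\cosh2y\ge\cosh^2y$, we have
$$\int(\cosh y)^{-K/2}dy=2\int(\cosh2y)^{-K/2}dy\le2\int(\cosh y)^{-K}dy.$$
Moreover, $\log\cosh y\ge\frac12\tanh^2y$. Together these give $\int e^{K\lVert p\rVert^2/4}d\Lambda\le2^d$. Because $e^{-\beta}\le z_g^n\le1$, it follows that
$$\Pr\nolimits_q(\lVert p\rVert^2>d/8)\le e^\beta2^de^{-Kd/32}=(2e^{-4})^d<0.04.$$
By (A.2) and $\tau\le d/16$, we obtain
$$\Pr\nolimits_q(\lVert m\rVert^2\le d/2)\ge0.96.\tag{A.4}$$

*Step 4: conclusion.* Let $F(h)=\psi_{3t}(m(h)-a)$. Since $\nabla m$ is positive semidefinite, (6.2) gives
$$\operatorname{div}F=\operatorname{tr}\big(\nabla\psi_{3t}(m-a)\,\nabla m\big)\ge\mathbb 1\{\lVert m-a\rVert\le3t\}\,\frac{d-\lVert m\rVert^2}{9t}\ge0.$$
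The events in (A.1) and (A.4) hold together with probability at least $0.66$. Using $\lVert F\rVert\le1$ and (A.3), we conclude that
$$\frac d{28t}\le\mathbb E_q\operatorname{div}F=-\mathbb E_q\langle F,\nabla\log q\rangle\le\sqrt{66\beta+256d}.$$
For $t\le c\sqrt d$ with $c$ small, this forces $\beta\gtrsim d^2/t^2$. $\square$

*Proof of Corollary 3.2.* Fix $x_0\in\mathcal X$, and let $\Pi$ be the law of $\omega$ on the dataset $(x_0,\dots,x_0)$. On the dataset $(x,x_0,\dots,x_0)$, the log-density of $\omega$ with respect to $\Pi$ is
$$w(\omega,x)=u(\omega,x_0)-u(\omega,x)+b(x)$$
for some constant $b(x)$. Privacy gives $|w|\le\varepsilon$ outside a $\Pi$-null set, which we discard. On any dataset, the law of $\omega$ is proportional to $\exp(\sum_iw(\omega,X_i))\Pi(d\omega)$.

This is (2.1) with $\ell=(\varepsilon-w)/(2\varepsilon)$ and $\beta=2n\varepsilon\le n$. Since $\mathcal P_{\beta/n}\subseteq\mathcal P_1$, the second part of Theorem 3.1 gives the lower bound. For the upper bound, use the first part with $\beta=n\varepsilon/2$, which makes (2.1) $\varepsilon$-differentially private. $\square$

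*Proof of Theorem 3.4.* By (2.2), the success probabilities under $\nu_X$ and $\nu_\theta$ differ by at most $1/20$. With $\rho=\sqrt d$, we have $\mathcal J\le10d+3\beta\sqrt d$. Accuracy and (2.3) give $0.85\le3t\sqrt{\mathcal J}/d$, which proves necessity for $t\le c$.

The risk of $\ell^*$ is $w(\lVert\omega-\theta\rVert^2)$, with $w$ as in Lemma A.2. Thus Condition 3 holds, and Theorem 2.4 gives the optimal constant. Lemma A.1 applies with $a_1\asymp a_2\asymp d^{-1/2}$ and $b^2=\sqrt d$. This proves sufficiency, because $d\log((2\sqrt d+2)/t)\lesssim d^{3/2}/t^2$. $\square$

*Proof of Theorem 4.1.* With $\rho=1$, we have $\mathcal J\lesssim d^2+\beta d$. Necessity follows from (2.2) and (2.3), as in the previous proof.

For $r>0$, let $w_r(y)=\Pr(|\xi+y|>r)$. This function is even and strictly increasing in $|y|$. Its second derivative is bounded uniformly in $r$, and $w_r''(0)=2|f'(r)|>0$. The loss $\mathbb 1\{|y-\langle v,\omega\rangle|>r\}$ has risk $\mathbb Ew_r(\lVert\omega-\theta\rVert G)$, where $G\sim\mathcal N(0,1)$.

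Taking $r=1/\sqrt3$ verifies Condition 3, and Theorem 2.4 gives the optimal constant. It also verifies the hypothesis of Lemma A.1, with $b=1$ and universal $a_1,a_2$. Together with (2.2), this proves sufficiency. Tukey's loss, scaled to $[0,1]$, is an average of these indicator losses over $r>0$. It therefore satisfies the same bounds, with constants depending on its tuning constant. $\square$

*Proof of Theorem 5.1.* Let the true parameter be $\theta$, and put $m=\langle\omega,\theta\rangle$. Rotate so that $\omega=e_1$. The off-diagonal entries in the first column of $W$ are independent of its diagonal. Hence $S(\omega,A)$ has the law of
$$\lambda^2\Big(\chi^2_{d-1}\big(\lambda^2m^2(1-m^2)\big)+1-dm^2\Big)+\lambda\sqrt{2d(d-1)}\,G.\tag{A.5}$$
Setting $m^2=1$ shows that $\kappa=\int(\Delta p_\theta)_+$, where $\Delta$ now denotes the spherical Laplacian.

Take any Gibbs estimator, draw $\theta$ uniformly, and draw $\omega\sim\nu_\theta$. Relation (6.3) holds on the sphere, and $\mathbb E\Delta\log Z=0$. Thus $\mathbb E\lVert s\rVert^2\le\beta\kappa$. The function $\varphi=1-\langle T,\theta\rangle^2$ satisfies $\Delta\varphi=2(d-1)-2d\varphi$ and $\lVert\nabla\varphi\rVert^2\le4\varphi$. Integration by parts gives
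$$d-1-d\,\mathbb E\varphi=-\tfrac12\mathbb E\langle\nabla\varphi,s\rangle\le\sqrt{\beta\kappa\,\mathbb E\varphi}.$$
It follows that $\liminf_{\beta\to\infty}\beta M(\beta)\ge(d-1)^2/\kappa$.

Now use the loss $\mathbb 1\{S(\omega,A)>0\}$. By (A.5), its risk is a smooth function of $m^2$. When $m^2<1$, the noncentrality parameter is nonnegative and $1-dm^2>1-d$, so the risk is strictly larger than at $m^2=1$. The only minima are therefore $\omega=\pm\theta$. At these points the Hessian is isotropic with trace $\kappa$. Laplace's method in dimension $d-1$ gives the matching upper bound. $\square$
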